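# Fisher Consistent Losses for Multicategory Outcome Weighted Learning with Negative Rewards

Claude

*Autonomous unpublished manuscript*

## 1. Discussions on Negative Rewards

Zhang et al. (2020) estimate individualized treatment rules for $k$ treatments by multicategory outcome weighted margin-based learning (MOML). Let $X$ be the covariates, $A$ the treatment, assigned with probability $\pi_A(X)>0$, and $R$ the reward. MOML minimizes a penalized sample version of

$$E\left[\frac{|R|}{\pi_A(X)}\,\ell\{\operatorname{sign}(R)\langle W_A,f(X)\rangle\}\right], \tag{1.1}$$

where $W_1,\ldots,W_k$ are the vertices of a centered regular simplex in $\mathbb R^{k-1}$. It recommends the treatment with the largest margin $\langle W_j,f(X)\rangle$. A negative reward is thus handled by reflecting the margin. Such rewards arise whenever outcomes are replaced by residuals (Zhou et al., 2017).

With two treatments, reflection preserves Fisher consistency (Chen et al., 2018; Liu et al., 2018). For $k\ge3$, Theorem 4 of Zhang et al. (2020) requires their Assumption 1, under which the best treatment also has the smallest expected negative part. Reflection remains in use, for example in Chen et al. (2026). We ask whether a better loss would make the assumption unnecessary and, more generally, which losses are consistent when rewards take both signs. A toy example shows the difficulty.

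**Example 1** Let $k=3$ and $\ell(t)=\log(1+e^{-t})$. Write $r_+=\max(r,0)$ and $r_-=\max(-r,0)$. For a given patient, each treatment has two equally likely rewards.

| Treatment | Rewards | Mean | $p=E(R_+)$ | $q=E(R_-)$ | MOML margin |
|---|---|---|---|---|---|
| 1 | $12,\ -6$ | $3$ | $6$ | $3$ | $\log 2$ |
| 2 | $6,\ -2$ | $2$ | $3$ | $1$ | $\log 3$ |
| 3 | $2,\ -12$ | $-5$ | $1$ | $6$ | $-\log 6$ |

Each treatment contributes $p\,\ell(t)+q\,\ell(-t)$ to the conditional risk, which is smallest at $t=\log(p/q)$. These three values sum to zero, so they are the optimal margins, and MOML recommends treatment 2. If treatment 3 is replaced by a copy of treatment 2, MOML recommends treatment 1, by symmetry and Theorem 4(a) below. The choice between two treatments therefore depends on a third, and no score of the reward distributions can describe it.

We obtain three main results for $k\ge3$.

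1. We determine all Fisher consistent convex losses that depend on the reward and the margin of the received treatment. For unrestricted rewards, they are regression losses on the nonnegative half-line. It follows that no convex $\ell$ makes MOML consistent, even for Gaussian rewards.
2. We give a necessary and sufficient condition for symmetric convex losses that use all margins. It decides which standard multicategory losses survive reflection.
3. We show what MOML does learn. The signs of its margins correctly split the treatments into a better and a worse group. For strictly convex $\ell$, the reward variances can produce any order within each group.

For two treatments, consistency of a convex loss is a condition on its derivative at zero (Bartlett et al., 2006; Wang, 2026). Chen et al. (2017) use such a condition for general functions of the reward and the margin. For several classes, or several treatments with positive rewards, see Zhang (2004), Tewari and Bartlett (2007) and Laha et al. (2025). Particular consistent methods that allow negative rewards are also known (Huang et al., 2019; Qi et al., 2020). Ramaswamy and Agarwal (2016) and Khurana et al. (2025) give general criteria in terms of the sets of distributions that share a minimizer. Our necessity proofs examine such sets, and our comparison of linear functionals is the idea behind Osband's principle (Gneiting, 2011). We know of no earlier description of the consistent losses for signed rewards and $k\ge3$.

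## 2. Statistical Learning Theory for Rewards of Both Signs

Sections 2.1 and 2.2 contain the two characterizations. Section 2.3 measures the inconsistency of MOML, and Section 2.4 gives two consistent hard classifiers. Throughout, $k\ge3$, and population risks are minimized over all measurable functions.

We first fix notation. At a given covariate value, the margins $u_j=\langle W_j,f\rangle$ range over $V=\{u\in\mathbb R^k:\sum_ju_j=0\}$. We say that $u$ *selects* treatment $j$ if $u_j=\max_iu_i$. Let $P_j$ be the conditional law of the reward under treatment $j$, and call $(P_1,\ldots,P_k)$ a *profile*. Write $\mu(P)$ for the mean of $P$, assumed finite, and put

$$p_j=E_{P_j}(R_+),\qquad q_j=E_{P_j}(R_-),\qquad \mu_j=\mu(P_j)=p_j-q_j .$$

A treatment is optimal if it maximizes $\mu_j$. After inverse probability weighting, a loss $L(u,a,r)$ has conditional risk

$$S(u)=\sum_{j=1}^kE_{P_j}L(u,j,R).$$

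A *minimizer* always means a minimizer of $S$ on $V$.

We call $L$ *Fisher consistent* over a family $\mathcal P$ of laws if, for every profile from $\mathcal P$, every minimizer selects only optimal treatments. To exclude vacuous cases, we also require that some profile with unequal means has a minimizer. For losses that treat the labels symmetrically, a tie-breaking rule would not weaken this definition, because the laws of tied treatments can be exchanged without moving the minimizer.

A loss is *outcome weighted* if $L(u,a,cr)=cL(u,a,r)$ for all $c\ge0$. Its risk depends on $P_j$ only through $(p_j,q_j)$. Let $\mathcal P_\pm$ be the family of laws with finite variance and $p,q>0$. Every positive pair $(p,q)$ comes from a Gaussian law: with the mean $\mu$ fixed, $q$ covers $(\mu_-,\infty)$ as the variance covers $(0,\infty)$. Hence an outcome weighted loss is consistent over the Gaussian laws if and only if it is consistent over $\mathcal P_\pm$.

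### 2.1 Fisher Consistency of Single-margin Losses

A *single-margin* loss has the form $L(u,a,r)=M(u_a,r)$. Examples are MOML and the squared error $(r-u_a)^2$ of angle-based direct learning (Qi et al., 2020).

**Condition 1 (C1).** The family $\mathcal P$ is closed under finite mixtures and contains two laws with different means. For each $P\in\mathcal P$, the function $F_P(t)=E_PM(t,R)$ is finite and convex on $\mathbb R$.

C1 requires neither smoothness nor monotonicity, and it does not restrict how the loss depends on the reward.

Let $\overline\psi_P(t)=-F_P'(t-)$ and $\underline\psi_P(t)=-F_P'(t+)$, and write $\psi_P(t)$ when they agree. Put $\kappa=2/(k-2)$. Let $T$ consist of $0$ and all $t>0$ such that

$$\min\{\overline\psi_P(t),\overline\psi_{P'}(t)\}\ge\underline\psi_Q(-\kappa t)\quad\text{for some }P,P',Q\in\mathcal P\text{ with }\mu(P)\ne\mu(P'). \tag{2.1}$$

By convexity, $T$ is an interval. Informally, it lists the levels that two margins can reach together while the other $k-2$ balance them.

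**Theorem 1.** *Suppose that C1 holds and that some profile with unequal means has a minimizer. The loss $M$ is Fisher consistent over $\mathcal P$ if and only if, for each $t\in T$, there are $\alpha(t)\in\mathbb R$ and $\beta(t)>0$ such that every $F_P$ is differentiable at $t$ and*

$$\psi_P(t)=\alpha(t)+\beta(t)\mu(P). \tag{2.2}$$

A third treatment thus extends the binary condition at $t=0$ to a whole interval. When the means are unrestricted, the interval is a half-line.

**Corollary 1.** *In Theorem 1, suppose that $\mu(P)$ takes every real value. Then $M$ is Fisher consistent if and only if (2.2) holds for all $t\ge0$ with a constant $\beta>0$. In particular, if $\mathcal P$ contains all point masses, a Fisher consistent loss has the form*

$$M(t,r)=g(t)-\beta rt+M(0,r)\qquad(t\ge0),$$

*with $g$ convex and differentiable.*

This is the form of the negative log-likelihood in a canonical generalized linear model. At negative margins the loss needs only to be convex.

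For bounded rewards the answer depends on $k$. Let $\mathcal P$ be all laws on $[-1,1]$, and let $M$ be the Huber loss, so that $-\partial M/\partial t$ is $r-t$ clipped to $[-\delta,\delta]$. Condition (2.2) at zero requires $\delta\ge1$. Then (2.1) reduces to $1-t>\kappa t-1$, so $T=[0,2-4/k)$. The Huber loss is therefore consistent exactly when $\delta\ge3-4/k$.

The next theorem answers the first question of Section 1.

**Theorem 2.** *Consider four properties of a loss: convex, nonnegative, outcome weighted and single-margin.*

*(a) No loss with all four properties is Fisher consistent over the Gaussian laws. Moreover, no convex $\ell:\mathbb R\to\mathbb R$ makes MOML Fisher consistent over these laws.*

*(b) For any three of the properties, some loss has those three, is Fisher consistent over $\mathcal P_\pm$, and has a minimizer for every profile from $\mathcal P_\pm$.*

For two treatments, the reflected hinge loss has all four properties and is consistent. For three or more, even unrelated nonnegative convex losses for the two signs of the reward cannot replace Assumption 1.

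### 2.2 Fisher Consistency of General Symmetric Losses

We now allow the loss to use all margins, under two conditions.

**Condition 2 (C2).** Each $L(\cdot,a,r)$ is finite and convex on $V$. For every permutation $\sigma$, we have $L(\sigma u,\sigma(a),r)=L(u,a,r)$, where $(\sigma u)_{\sigma(j)}=u_j$.

**Condition 3 (C3).** The family $\mathcal P$ consists of all laws with full support on a finite set $\mathcal R$ of at least two rewards. For each profile, the set of minimizers is nonempty and bounded.

For outcome weighted losses, the finiteness in C3 costs nothing. Dividing all $p_j$ and $q_j$ by a large constant shows that $\mathcal R=\{-1,0,1\}$ represents every profile from $\mathcal P_\pm$.

Take subgradients within $V$. A family $g_{a,r}\in\partial L(u,a,r)$ is *balanced* at $u$ if $\sum_{a,r}P_a(r)g_{a,r}=0$ for some profile. Let $e_j$ be the $j$th coordinate vector. The vector $e=e_1-e_2$ is normal to the decision boundary between treatments 1 and 2.

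**Theorem 3.** *Under C2 and C3, $L$ is Fisher consistent if and only if the following holds. Whenever $u$ selects treatments 1 and 2 and $(g_{a,r})$ is balanced at $u$, there are $\alpha\in\mathbb R$ and $\beta>0$ such that, for all $r\in\mathcal R$,*

$$-\langle g_{1,r},e\rangle=\langle g_{2,r},e\rangle=\alpha+\beta r,\qquad \langle g_{a,r},e\rangle=0\quad(a\ge3). \tag{2.3}$$

For a differentiable loss, symmetry supplies the first and last equalities. What remains is that the slope across the decision boundary must be affine in the reward. For reflection this gives a short test.

**Corollary 2.** *Let $\Phi(u,a)$ be convex, symmetric as in C2, differentiable and bounded below, with $\sum_a\Phi(u,a)\to\infty$ as $\|u\|\to\infty$. Put $D(u)=\langle\nabla\Phi(u,1),e\rangle$. The reflected loss $|r|\Phi\{\operatorname{sign}(r)u,a\}$ is Fisher consistent over $\mathcal P_\pm$ if and only if*

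$$D(u)=D(-u)<0$$

*at every $u$ that selects treatments 1 and 2 and is a minimizer for some profile.*

Table 1 applies the test to the deviance and pairwise losses (Zhang, 2004) and to the reinforced losses (Zhang and Liu, 2013). MOML is the reinforced loss with $\gamma=1$.

| Loss | $\Phi(u,a)$ | $D(u)$ at $u_1=u_2=t$ | Consistent after reflection |
|---|---|---|---|
| Deviance | $\log\sum_b\exp(u_b)-u_a$ | $-1$ | yes |
| Reinforced | $\gamma\ell(u_a)+(1-\gamma)\sum_{b\ne a}\ell(-u_b)$ | $\gamma\ell'(t)+(1-\gamma)\ell'(-t)$ | exactly when $\gamma=1/2$ |
| Pairwise | $\sum_{b\ne a}\ell(u_a-u_b)$ | $2\ell'(0)+\sum_{b\ge3}\ell'(t-u_b)$ | no |

Table 1: Reflection of smooth multicategory losses. Here $0\le\gamma\le1$, and $\ell$ is strictly convex, differentiable and bounded below, with $\ell'<0$.

### 2.3 Fisher Inconsistency of MOML

We return to (1.1) and determine what its minimizer says about the order of the treatments.

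**Theorem 4.** *Let $\ell$ be convex and differentiable at zero, with $\ell'(0)<0$.*

*(a) If $u$ is a MOML minimizer and $u_i\le0\le u_j$, then $\mu_i\le\mu_j$.*

*(b) Suppose also that $\ell$ is strictly convex and differentiable. Let $\mu\in\mathbb R^k$, $\lambda\in\mathbb R$ and $v\in V$ satisfy $\operatorname{sign}(v_j)=\operatorname{sign}(\mu_j-\lambda)$ for all $j$. For every small $\epsilon>0$, there are Gaussian laws with means $\mu_1,\ldots,\mu_k$ whose unique MOML minimizer is $\epsilon v$.*

By part (b), for any distinct means, the variances can make MOML recommend any treatment except the worst. Since the same $\epsilon v$ serves for different orders within the better group, no other way of reading the margins restores consistency.

The next theorem shows that Assumption 1 is sharp for each pair of treatments, and it bounds the regret when the assumption fails.

**Theorem 5.** *Let $\ell$ be convex, differentiable and bounded below, with $\ell'<0$. Let all laws belong to $\mathcal P_\pm$.*

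*(a) Fix $P_1,P_2$ with $\mu_1>\mu_2$. There exist $P_3,\ldots,P_k$ for which a MOML minimizer selects treatment 2 if and only if $q_1>q_2$. In that case they can be chosen with means at most $\mu_2$, and so that the minimizer selects treatment 2 alone.*

*(b) Suppose that a minimizer selects $d$ and that $b$ is optimal. With $\rho=\max(p_b/p_d,\ q_b/q_d,\ 1)$,*

$$\mu_b-\mu_d\le(1-\rho^{-1})\,(\mu_b-\min_j\mu_j).$$

*The factor $1-\rho^{-1}$ is the best possible for every $\ell$, $k$ and $\rho$.*

The "only if" half of part (a) is essentially Theorem 4 of Zhang et al. (2020).

### 2.4 Excess Risks of Consistent Hard Classifiers

MOML with the hinge loss is inconsistent even for positive rewards (Zhang et al., 2020). Natural replacements are the support vector machines of Lee et al. (2004) and Liu and Yuan (2011), with

$$\Phi(u,a)=\gamma(k-1-u_a)_++(1-\gamma)\sum_{b\ne a}(1+u_b)_+,\qquad 0\le\gamma<1. \tag{2.4}$$

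We compare them with the following loss, which has the form $G(u)-u_a$ used by Duchi et al. (2018):

$$\Phi(u,a)=\max(1,\|u\|_1/2)-u_a. \tag{2.5}$$

**Proposition 1.** *For $k\ge4$, the reflection of (2.4) is not Fisher consistent over $\mathcal P_\pm$. The reflection of (2.5) has a minimizer for every profile, and whenever $u$ selects $d$,*

$$\max_j\mu_j-\mu_d\le(k-1)\{S(u)-\min S\}.$$

One can also keep the loss (1.1) and use Theorem 4(a) to eliminate treatments. Start with $\mathcal A_1(x)=\{1,\ldots,k\}$. In round $m$, fit MOML to the patients with $A\in\mathcal A_m(X)$, using margins that sum to zero over $\mathcal A_m(X)$. Let $\mathcal A_{m+1}(x)$ contain the treatments with positive margins, or the first member of $\mathcal A_m(x)$ if all margins vanish. After $k-1$ rounds a single treatment $d(x)$ remains. Related ideas are the binary tournament of Beygelzimer and Langford (2009) and the use of margin signs for set-valued rules by Meng et al. (2020).

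**Proposition 2.** *Let $\ell$ be convex, with slope $-1$ on $[-\delta,\delta]$ for some $\delta>0$. Let $\mathcal E_m$ be the excess risk of the margins used in round $m$. Then*

$$E\{\max_j\mu_j(X)-\mu_{d(X)}(X)\}\le\delta^{-1}\sum_{m=1}^{k-1}\mathcal E_m .$$

Here $\delta=1$ for the hinge loss, and $\delta=c/(1+c)$ for the large-margin unified loss with parameter $c>0$. Neither proposition needs Assumption 1.

## 3. Technical Proofs of Theorems

We use the sum rule for subdifferentials of finite convex functions (Rockafellar, 1970, Theorem 23.8). Abbreviate $F_{P_j}$ and $\psi_{P_j}$ to $F_j$ and $\psi_j$. For a convex single-margin loss, $u\in V$ is a minimizer if and only if some multiplier $\lambda$ satisfies

$$\underline\psi_j(u_j)\le\lambda\le\overline\psi_j(u_j)\qquad(j=1,\ldots,k). \tag{3.1}$$

Both $\underline\psi_P(t)$ and $\overline\psi_P(t)$ are affine in $P$ and nonincreasing in $t$. Also $\overline\psi_P(t)\le\underline\psi_P(s)$ for $s<t$.

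**Proof of Theorem 1:** Both directions use the following lemma.

**Lemma 1.** *If a minimizer selects $d$ and $\mu_i\ne\mu_d$, then $\underline\psi_i(t)\le\overline\psi_d(t)$ for some $t\in T$.*

**Proof of Lemma 1:** Let $u$ be the minimizer and put $t=\max(u_i,0)$. Since $u_i\le t\le u_d$, (3.1) gives $\underline\psi_i(t)\le\lambda\le\overline\psi_d(t)$. If $t=0$, we are done. Otherwise $t=u_i$, so $\overline\psi_i(t)\ge\lambda$ as well. The remaining $k-2$ margins sum to at most $-2t$, so some $u_j\le-\kappa t$. Then $\underline\psi_j(-\kappa t)\le\underline\psi_j(u_j)\le\lambda$, which gives (2.1). □

Suppose that (2.2) holds on $T$ with $\beta>0$. If a minimizer selects $d$ and $\mu_i\ne\mu_d$, Lemma 1 gives $\beta(t)(\mu_i-\mu_d)\le0$. Hence $d$ is optimal, which proves sufficiency.

Conversely, suppose that $M$ is Fisher consistent. For $s\in\mathbb R$, define the convex planar set

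$$K_s=\{(\mu(P),\lambda):P\in\mathcal P,\ \underline\psi_P(s)\le\lambda\le\overline\psi_P(s)\}.$$

Let the interval $J_s$ be its projection on the second coordinate, and fix $t\in T$.

*Step 1: if $\lambda\in J_{-\kappa t}$, then $K_t$ has at most one point at height $\lambda$.* Let $Q$ witness $\lambda\in J_{-\kappa t}$, and let $P,P'$ give points of $K_t$ at height $\lambda$. By (3.1), the vector $(t,t,-\kappa t,\ldots,-\kappa t)$ is a minimizer for $(P,P',Q,\ldots,Q)$. It selects treatments 1 and 2, so $\mu(P)=\mu(P')$.

*Step 2: $J_t\cap J_{-\kappa t}$ has nonempty interior.* Let $t=0$. If $J_0$ were a single point, two laws with different means would contradict Step 1.

Let $t>0$, and take $P,P',Q$ from (2.1), with $\overline\psi_P(t)\ge\overline\psi_{P'}(t)$. Put $\lambda_0=\underline\psi_Q(-\kappa t)$ and $\lambda_1=\overline\psi_P(t)$. If $\lambda_1=\lambda_0$, then $\overline\psi_{P'}(t)=\lambda_0$ too, contrary to Step 1. So $\lambda_0<\lambda_1$. The interval $J_t$ contains $\lambda_1$ and $\overline\psi_Q(t)\le\lambda_0$. The interval $J_{-\kappa t}$ contains $\lambda_0$ and $\underline\psi_P(-\kappa t)\ge\lambda_1$. Both therefore contain $[\lambda_0,\lambda_1]$.

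*Step 3: $K_t$ lies in a line.* Otherwise $K_t$ has interior points. A linear map sends the relative interior of a convex set onto the relative interior of its image (Rockafellar, 1970, Theorem 6.6). Thus every height interior to $J_t$ is the height of an interior point of $K_t$, which contradicts Steps 1 and 2.

The line is not vertical, because there are two different means. It is not horizontal, by Step 2. Hence $\underline\psi_P(t)=\overline\psi_P(t)$ for all $P$, and (2.2) holds with $\beta(t)\ne0$.

*Step 4: $\beta>0$.* For fixed laws with different means, $\beta=(\psi_P-\psi_{P'})/\{\mu(P)-\mu(P')\}$. The derivative of a convex function is continuous on the set where it exists, so $\beta$ has constant sign on the interval $T$. Take a profile with unequal means that has a minimizer. A selected treatment $d$ is optimal, and some $\mu_i<\mu_d$. Lemma 1 then gives a point of $T$ at which $\beta\ge0$. ■

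**Proof of Corollary 1:** Sufficiency follows from Theorem 1. Suppose that $M$ is Fisher consistent. For $s<t$ in $T$, we have $\alpha(s)+\beta(s)\mu\ge\alpha(t)+\beta(t)\mu$ for all real $\mu$. So $\beta$ is constant on $T$.

Note that a point $t>0$ lies in $T$ whenever $\overline\psi_P(t)>\underline\psi_Q(-\kappa t)$ for some $P,Q$. To obtain $P'$ in (2.1), mix $P$ with a small amount of a law with a different mean.

Suppose that $t^*=\sup T$ is finite. If $t^*>0$, letting $t\uparrow t^*$ in (2.2) gives $\overline\psi_P(t^*)=\alpha(t^*-)+\beta\mu(P)$, which is unbounded above in $P$. So $t^*\in T$, as is also the case when $t^*=0$. Thus (2.2) holds at $t^*$.

Fix $Q$, and choose $P$ with $\psi_P(t^*)>\underline\psi_Q\{-\kappa(t^*+1)\}$. Since $F_P$ is differentiable at $t^*$, we have $\overline\psi_P(t)\to\psi_P(t^*)$ as $t\downarrow t^*$. Hence $\overline\psi_P(t)>\underline\psi_Q(-\kappa t)$ for some $t\in(t^*,t^*+1)$, a contradiction. Therefore $T=[0,\infty)$. Integrating (2.2) for point masses gives the form of $M$. ■

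**Proof of Theorem 2:** (a) An outcome weighted single-margin loss is $r_+\ell_+(t)+r_-\ell_-(t)$, where $\ell_\pm=M(\cdot,\pm1)$. Suppose that it is convex and consistent over the Gaussian laws, and hence over $\mathcal P_\pm$. By Corollary 1, $\ell_++\ell_-$ is differentiable at every $t\ge0$, so both convex summands are too. Moreover,

$$-p\,\ell_+'(t)-q\,\ell_-'(t)=\alpha(t)+\beta(p-q)\qquad(p,q>0,\ t\ge0).$$

Thus $\ell_+'=-\beta$ and $\ell_-'=\beta$ on $[0,\infty)$, and $\ell_+$ is unbounded below.

For MOML, $\ell_\pm(t)=\ell(\pm t)$, so $\ell$ has slope $-\beta$ on all of $\mathbb R$. Then $S(u)$ is a constant minus $\beta\langle\mu,u\rangle$, which has no minimizer when the means are unequal.

(b) We omit each property in turn.

*Not outcome weighted.* The loss $(r-t)^2$ has the unique minimizer $u_j=\mu_j-k^{-1}\sum_i\mu_i$.

*Not single-margin.* Use the reflection of (2.5) and Proposition 1. It is nonnegative because $|u_a|\le\|u\|_1/2$ on $V$.

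*Not nonnegative.* Use $M(t,r)=|r|(t_-)^2-rt$. Its risk tends to infinity as $\|u\|\to\infty$ in $V$, and Corollary 1 applies.

*Not convex.* Let $g(t)$ be the distance from $t$ to $[-1,k-1]$. Let $h$ be continuously differentiable, with $h(0)=0$, $0<h'\le1$ on $(-1,k-1)$, and $h'=0$ elsewhere. Put

$$M(t,r)=|r|\{k+g(t)\}-rh(t)\ge0.$$

The risk is continuous and tends to infinity, so it has a minimizer $u$. With $s_j=p_j+q_j>0$, the first-order condition gives a $\lambda$ such that $\mu_jh'(u_j)-\lambda\in s_j\partial g(u_j)$ for all $j$. Thus $\lambda=s_j$ if $u_j<-1$. If $u_j>-1$, then $\lambda\le\mu_jh'(u_j)$, with equality when $u_j<k-1$.

Suppose that $u$ selects $d$ and that $\mu_b>\mu_d$. If $u_b<-1$, then

$$0<s_b=\lambda\le\mu_dh'(u_d)\le\mu_d<\mu_b\le s_b,$$

which is impossible. If $u_d\ge k-1$, then $\lambda\le0$, so no margin is below $-1$. This forces $u_d=k-1$ and $u_b=-1$.

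Two cases remain. If $-1\le u_b<u_d\le k-1$, exchanging the two margins lowers $S$ by $(\mu_b-\mu_d)\{h(u_d)-h(u_b)\}>0$. If $0\le u_b=u_d<k-1$, then $\mu_bh'(u_d)=\lambda=\mu_dh'(u_d)$ with $h'(u_d)>0$. Both are contradictions. ■

**Proof of Theorem 3:** By the sum rule, $u$ is a minimizer for a profile exactly when that profile balances some family of subgradients at $u$.

*Necessity.* Let $u$ select treatments 1 and 2, and let $(P_a)$ balance $(g_{a,r})$ at $u$. By consistency, treatments 1 and 2 are optimal. Let $\tau$ exchange these two labels. Since $\tau u=u$, C2 gives $\tau\partial L(u,a,r)=\partial L(u,\tau(a),r)$.

For $z=(i,r)\in\{1,2\}\times\mathcal R$, put $r_z=r$ and $m_z=P_i(r)/2$. Put $h_z=g_{1,r}$ if $i=1$, and $h_z=\tau g_{2,r}$ if $i=2$. Then $h_z\in\partial L(u,1,r_z)$.

Take small numbers $\nu_z$ with $\sum_z\nu_z=0$, and small numbers $\theta_{a,r}$ for $a\ge3$. Form a new profile in which treatment 1 puts mass $m_z+\nu_z$ at $r_z$, treatment 2 puts mass $m_z-\nu_z$ at $r_z$, and the other laws are unchanged. Its risk $\tilde S$ has the following subgradient at $u$:

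$$G=\sum_z\{(m_z+\nu_z)h_z+(m_z-\nu_z)\tau h_z\}+\sum_{a\ge3,\,r}P_a(r)\{(\tfrac12+\theta_{a,r})g_{a,r}+(\tfrac12-\theta_{a,r})\tau g_{a,r}\}.$$

At $(\nu,\theta)=0$ this is $\tfrac12(I+\tau)\sum_{a,r}P_a(r)g_{a,r}=0$. Since $g-\tau g=\langle g,e\rangle e$ for every $g$, we obtain $G=\Lambda(\nu,\theta)\,e$, where

$$\Lambda(\nu,\theta)=\sum_z\nu_z\langle h_z,e\rangle+\sum_{a\ge3,\,r}P_a(r)\theta_{a,r}\langle g_{a,r},e\rangle .$$

If $\Lambda=0$, then $u$ minimizes $\tilde S$, so the new means of treatments 1 and 2 agree. This says that $\sum_z\nu_zr_z=0$. By scaling, the kernel of $\Lambda$ on the space $\{(\nu,\theta):\sum_z\nu_z=0\}$ lies in the kernel of the nonzero functional $\sum_z\nu_zr_z$. Hence $\Lambda=-\beta\sum_z\nu_zr_z$ for some $\beta\ne0$.

Comparing coefficients gives $\langle g_{a,r},e\rangle=0$ for $a\ge3$, and $-\langle h_z,e\rangle=\alpha+\beta r_z$ for some $\alpha$. As $\langle\tau g,e\rangle=-\langle g,e\rangle$, this is (2.3).

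To find the sign of $\beta$, choose $\nu$ with $\sum_z\nu_zr_z>0$. Treatment 1 is now the only optimal treatment, so a minimizer $\tilde u$ of $\tilde S$ has $\langle\tilde u,e\rangle>0$. Then $0\ge\tilde S(\tilde u)-\tilde S(u)\ge\Lambda\langle\tilde u,e\rangle$. Hence $\Lambda\le0$ and $\beta>0$.

*Sufficiency.* By symmetry, the analogue of (2.3) holds for every pair of treatments. We record two facts.

(i) *If a minimizer selects $i$ and $j$, then $\mu_i=\mu_j$.* To see this, take the inner product of $\sum_{a,r}P_a(r)g_{a,r}=0$ with $e_i-e_j$.

(ii) *If all minimizers of a profile lie in an open set, so do those of nearby profiles.* By C3, the open set contains a compact convex neighborhood $B$ of the set of minimizers. Fix a minimizer $u^0$. The strict inequality $S>S(u^0)$ on the boundary of $B$ persists for nearby profiles. By convexity, their minimizers lie in $B$.

Let $\Omega$ be the convex set of profiles for which treatment 1 is the only optimal treatment. Let $U=\{u\in V:u_1>\max_{j\ge2}u_j\}$. For a profile in $\Omega$, the convex set of minimizers misses the boundary of $U$, by (i). So it lies either in $U$ or outside the closure $\overline U$. By (ii) and the connectedness of $\Omega$, the same alternative holds throughout $\Omega$.

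We show that it is the first. For a profile $(P,\ldots,P)$, averaging a minimizer over all permutations shows that $0$ is a minimizer. So there is a balanced family at $0$. Applying (2.3) to every pair gives

$$g_{a,r}=-(\alpha+\beta r)\bar e_a,\qquad \bar e_a=e_a-k^{-1}(1,\ldots,1),\qquad \beta>0.$$

Now consider $(P,Q,\ldots,Q)$ with $\mu(P)>\mu(Q)$. The vector $-\beta\{\mu(P)-\mu(Q)\}\bar e_1$ is a subgradient of its risk at $0$, so every minimizer has $u_1\ge0$. Averaging over permutations of $2,\ldots,k$ produces a minimizer in $\overline U$. The first alternative therefore holds.

Finally, take any profile with unequal means, and let $O$ be its set of optimal treatments, say with $1\in O$. The profile is a limit of profiles in $\Omega$, so by (ii) it has a minimizer in $\overline U$. The function $\max_{j\in O}u_j-\max_{j\notin O}u_j$ is nonnegative there. By (i), it never vanishes on the convex set of minimizers. It is therefore positive at every minimizer. ■

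**Proof of Corollary 2 and Table 1:** Take $\mathcal R=\{-1,0,1\}$. The lower bound and the growth assumption on $\Phi$ give C3. At $r=1,0,-1$, the values of $-\langle g_{1,r},e\rangle$ are $-D(u)$, $0$ and $D(-u)$. They are affine and strictly increasing in $r$ exactly when $D(u)=D(-u)<0$.

The losses in Table 1 satisfy the growth assumption, because $\ell(t)\to\infty$ as $t\to-\infty$, and both $\max_ju_j$ and $-\min_ju_j$ diverge as $\|u\|\to\infty$ in $V$. The consistent cases follow from the formulas for $D$.

Suppose that one of the other losses were consistent. By averaging, a profile $(P,P,Q,\ldots,Q)$ with $\mu(P)>\mu(Q)$ has a minimizer $(t,t,-\kappa t,\ldots,-\kappa t)$. Consistency forces $t>0$. At this point $D(u)-D(-u)$ equals

$$(2\gamma-1)\{\ell'(t)-\ell'(-t)\}\quad\text{or}\quad(k-2)\{\ell'(t+\kappa t)-\ell'(-t-\kappa t)\}$$

for the reinforced and pairwise losses respectively. By strict convexity, the first is nonzero for $\gamma\ne1/2$, and the second is always nonzero. ■

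**Proof of Theorem 4:** Rescale $\ell$ so that $\ell'(0)=-1$. Then $F_j(t)=p_j\ell(t)+q_j\ell(-t)$ has $\psi_j(0)=\mu_j$. If $u_i\le0\le u_j$, then (3.1) gives

$$\mu_i\le\underline\psi_i(u_i)\le\lambda\le\overline\psi_j(u_j)\le\mu_j, \tag{3.2}$$

which proves (a).

For (b), put $w=-\ell'$, so that $\psi_j(t)=p_jw(t)-q_jw(-t)$. If $v_j=0$, any Gaussian law with mean $\mu_j$ has $\psi_j(0)=\lambda$. Otherwise put $t=\epsilon v_j$ and

$$p_j=\frac{w(-t)\mu_j-\lambda}{w(-t)-w(t)},\qquad q_j=\frac{w(t)\mu_j-\lambda}{w(-t)-w(t)}.$$

Then $p_j-q_j=\mu_j$ and $\psi_j(t)=\lambda$. The denominator has the sign of $v_j$, and both numerators tend to $\mu_j-\lambda$ as $\epsilon\to0$. So $p_j,q_j>0$ for small $\epsilon$, and some Gaussian law has these values. By (3.1) and strict convexity, $\epsilon v$ is the unique minimizer. ■

**Proof of Theorem 5:** Keep the notation of the previous proof. For $t\ge0$ we have $0<w(t)\le1\le w(-t)$. Also $w(t)\to0$ as $t\to\infty$, because $\ell$ is bounded below. We use the identity

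$$\psi_b(t)-\psi_d(t)=w(t)(\mu_b-\mu_d)-\{w(-t)-w(t)\}(q_b-q_d). \tag{3.3}$$

Suppose that a minimizer selects $d$ and that $\mu_b>\mu_d$. By Theorem 4(a), $t=u_b$ is positive, and

$$\psi_b(t)=\lambda=\psi_d(u_d)\le\psi_d(t). \tag{3.4}$$

Then (3.3) forces $q_b>q_d$, which is the "only if" half of (a).

For the converse, let $q_1>q_2$. By (3.3), $\psi_1(u_2)<\psi_2(u_2)$ for some large $u_2>0$. Put $\lambda=\psi_2(u_2)$. Since $\lambda\le\mu_2<\psi_1(0)$, some $u_1\in(0,u_2)$ has $\psi_1(u_1)=\lambda$. For $j\ge3$, put $u_j=-(u_1+u_2)/(k-2)$. Since $w>0$, we can choose $p_j,q_j>0$ with $p_jw(u_j)-q_jw(-u_j)=\lambda$. By (3.1), $u$ is a minimizer, and it selects treatment 2 alone. By (3.2), $\mu_j\le\mu_2$ for $j\ge3$.

For (b), assume $\mu_b>\mu_d$ and take $t=u_b$ as in (3.4). Put

$$z_j=\mu_j-\psi_j(t)=\{1-w(t)\}p_j+\{w(-t)-1\}q_j .$$

Both coefficients are nonnegative, so $z_d\ge z_b/\rho$. By (3.4),

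$$\mu_b-\mu_d\le z_b-z_d\le(1-\rho^{-1})(\mu_b-\lambda).$$

Some margin is negative, so (3.2) gives $\lambda\ge\min_j\mu_j$, and the bound follows.

For sharpness, let $\rho>1$ and choose $t>0$ with $w(t)<w(-t)$. Put $u=(t,t,-\kappa t,\ldots,-\kappa t)$ and $(p_j,q_j)=c_j(w(-u_j),w(u_j))$, where $(c_j)=(\rho,1,\epsilon,\ldots,\epsilon)$. Then (3.1) holds with $\lambda=0$. Treatment 1 is optimal, treatment 2 is selected, and $\mu_1-\mu_2=(1-\rho^{-1})\mu_1$. Finally, $\min_j\mu_j\to0$ as $\epsilon\downarrow0$. ■

**Proof of Proposition 1:** For (2.4), take $u=(1,1,-1,-1,0,\ldots,0)$. We have $\Phi(v,a)\ge k-1-v_a$ on $V$, with equality at $v=\pm u$. So $-r\bar e_a\in\partial L(u,a,r)$ for $r\in\{-1,0,1\}$. The function $L(v,3,-1)$ contains the term $(1-\gamma)(1-v_1)_+$, which has a kink at $u$. Hence $\bar e_3+(1-\gamma)\bar e_1$ also belongs to $\partial L(u,3,-1)$.

With this one replacement, the family is balanced by a profile with $\mu_1=(1-\gamma)q_3>0$ and $\mu_j=0$ for $j\ge2$. So $u$ is a minimizer that selects the nonoptimal treatment 2.

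For (2.5), put

$$N=\|u\|_1/2,\qquad s=\sum_j(p_j+q_j),\qquad \Delta=\max_j\mu_j-\min_j\mu_j,\qquad \eta=\max_j\mu_j-\mu_d.$$

Then $\eta\le\Delta\le s$ and $S(u)=s\max(1,N)-\langle\mu,u\rangle$. The positive margins sum to $N$, the negative margins sum to $-N$, and $u_d\ge N/(k-1)$. Hence $\langle\mu,u\rangle\le N\Delta-N\eta/(k-1)$, and

$$S(u)-(s-\Delta)\ge(1-N)_+\Delta+\frac{N\eta}{k-1}\ge\frac{\eta}{k-1}.$$

The value $s-\Delta$ is attained at $e_i-e_j$, where $i$ is a best and $j$ a worst treatment. It is therefore the minimum. ■

**Proof of Proposition 2:** Fix $x$ and $m$. Let $i$ and $j$ be the first best treatments in $\mathcal A_m(x)$ and $\mathcal A_{m+1}(x)$ respectively. If $\mu_i>\mu_j$, then $i$ was removed, so $u_i\le0\le u_j$. Replace these margins by $u_i+\delta$ and $u_j-\delta$. By convexity,

$$F_i(u_i)-F_i(u_i+\delta)\ge F_i(0)-F_i(\delta)=\delta\mu_i,$$

$$F_j(u_j)-F_j(u_j-\delta)\ge F_j(0)-F_j(-\delta)=-\delta\mu_j.$$

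This measurable change lowers the conditional risk by at least $\delta(\mu_i-\mu_j)$. Hence

$$\mathcal E_m\ge\delta\,E\Big\{\max_{a\in\mathcal A_m(X)}\mu_a(X)-\max_{a\in\mathcal A_{m+1}(X)}\mu_a(X)\Big\}.$$

Summing over $m=1,\ldots,k-1$ gives the bound. ■
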